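\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cH}{{\cal H}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sm}{\operatorname{sm}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically exact bounds for multi-stage group testing in arbitrary hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact bounds for multi-stage group testing in hypergraphs}
\institute{}
\maketitle

\begin{abstract}
In group testing on a hypergraph, the set of defectives is one of $m$ known hyperedges, each of size at most $d$. De Bonis proved that it can be found in $s$ stages with $O(sd^{1/s}\log m+sd)$ tests. We determine the worst-case number of tests together with its leading constant. Let $d\to\infty$ and $d^{1/s}\log m=\omega(d\log d)$. For $2\le s=o(\log d)$ the optimal number of tests is $(1+o(1))\,d^{1/s}\ln m/(\ln 2)^2$. This includes two-stage and three-stage algorithms. For $s=\omega(\log d)$ it is $(1+o(1))\log_2 m$, the information theoretic bound. The lower bound rests on an inequality of independent interest: for any distribution on the subsets of a $t$-element set, one sample is covered by $b$ further independent samples with probability at least $\exp(-((\ln 2)^2+o(1))t/b)$, as $b\to\infty$. The constant in this inequality is best possible.
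\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman \cite{dor}, asks for the defective members of a population when the only available operation is to test whether a chosen group contains at least one of them. Classically, every set of at most $d$ elements may be the defective set. Often much more is known, since an infection follows households, classrooms or other contacts. Gonen, Langberg and Sprintson \cite{gls} modelled such knowledge by a hypergraph whose hyperedges are the possible defective sets.

When tests are slow, they are run in a few stages, and the tests of a stage are performed in parallel. This paper determines how many tests a given number of stages costs on the hardest hypergraphs.

\subsection{Related work and our contribution}
In the classical problem two stages already give the optimal order of magnitude \cite{siam}. For a hypergraph with $m$ hyperedges of size at most $d$, one stage of $O(d\log m)$ tests suffices, and some hypergraphs require $\Omega(\log m+d)$ tests with any number of stages \cite{gls}. Vorobyev \cite{vor} gave a fully adaptive algorithm for $d$-uniform hypergraphs with $\log_2m+2\sqrt{d\log_2m}+O(d)$ tests, and reached $(1+o(1))\log_2m$ tests in three stages for $d=2$. A version with a prior distribution on the hyperedges is studied in \cite{nsb}.

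De Bonis gave a three-stage algorithm with leading term $O(\sqrt d\log m)$ \cite{sofsem}, and then an $s$-stage algorithm with $O(sd^{1/s}\log m+sd)$ tests \cite{db}. The latter is the closest earlier work, and the best published trade-off that we know of.

Let $T_s(d,m)$ be the worst-case number of tests needed in $s\ge2$ stages. Our main result (Theorem \ref{thm:main}) is that, if $d\to\infty$ and $d^{1/s}\log m=\omega(d\log d)$, then
$$
T_s(d,m)=\begin{cases}(1+o(1))\,\dfrac{d^{1/s}\ln m}{(\ln2)^2}&\mbox{for } s=o(\log d),\\[2mm]
(1+o(1))\log_2m&\mbox{for } s=\omega(\log d).\end{cases}
$$
Some hypothesis on $m$ is unavoidable, because $\Omega(d)$ tests may be needed already for $m=d+1$ \cite{gls}.

The lower bound requires a sharp estimate of the probability that a random set is covered by $b$ independent copies of itself. This probability was studied by Alon, Gilboa and Gueron \cite{agg}. Hunter, Milojevi\'c, Sudakov and Tomon \cite{hmst} bounded it below by $2^{-O(t/b)}$ on a ground set of size $t$, which is tight up to the constant in the exponent. We find that constant as $b\to\infty$. It is $(\ln2)^2$, a value familiar from random constant weight codes \cite{dvps} and from converses in probabilistic group testing \cite{cghl,mt}. Those converses apply the FKG inequality to independently chosen defectives. Here the number $b$ of covering sets is fixed and $t$ is arbitrarily large, so we use a different argument. Our adversary, like those converses, exploits vertices all of whose tests are made positive by other vertices.

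Our algorithms keep an idea of \cite{db}: after each stage, the vertices of some surviving hyperedges are set aside and tested individually. The tests come from the standard designs with near-constant column weight \cite{jas}. The new ingredient is a potential that trades the number of surviving hyperedges against their sizes, with no loss in the leading constant.

\section{Notations and terminology}
We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $\kappa=(\ln2)^2$. The letter $e$ always denotes a set of vertices, and $\Ent$ denotes entropy with natural logarithms. We use three standard facts.
\begin{description}
\item[(F1)] For a real function $f$ on a finite set, $\ln\sum_r\exp f(r)=\max_q(\Ex_qf+\Ent(q))$, where $q$ ranges over the probability distributions on that set.
\item[(F2)] (Reverse Minkowski inequality.) For $N>0$, the map $f\mapsto(\sum_rf(r)^{-1/N})^{-N}$ on positive vectors is increasing, homogeneous of degree one and superadditive.
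\item[(F3)] If balls are thrown independently into bins, the number $Z$ of empty bins satisfies $\Pr[Z\le(1-\eta)\Ex Z]\le\exp(-\eta^2\Ex Z/2)$ for $0<\eta<1$. This is the Chernoff bound for negatively associated indicators \cite{dr}.
\end{description}

\section{The group testing model}
We are given a hypergraph $([n],E)$, one of whose hyperedges $e^*$ is the set of defectives. As in \cite{db}, a hyperedge may be contained in another. A test is a subset of $[n]$, and it is positive if it meets $e^*$. An {\em $s$-stage algorithm} is a deterministic procedure that always identifies $e^*$ after at most $s$ stages. The tests of a stage, and their number, may depend on the responses in earlier stages.

We let $T_s(d,m)$ be the least $T$ such that every hypergraph with at most $m$ hyperedges, all of size at most $d$, has an $s$-stage algorithm that never uses more than $T$ tests in total. The number of vertices is unrestricted. Clearly $T_s(d,m)\ge\log m$.

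A stage with $t$ tests is described by its {\em columns} $X_v\subseteq[t]$, where $X_v$ is the set of tests containing the vertex $v$. The {\em response} to a set or tuple $e$ of vertices is $X(e)=\bigcup_{v\in e}X_v$.

\section{A covering inequality for binary codes}
We first define an auxiliary function. Let $\psi_0(x)=\kappa x$ for $0<x\le1/\ln2$, and $\psi_0(x)=-\ln(1-\exp(-1/x))$ for $x\ge1/\ln2$.

\begin{lemma}\label{lem:psi}
The function $\psi_0$ is increasing and concave, has a Lipschitz derivative, and satisfies $\psi_0(x)\le\kappa x$ and $x\psi_0'(x)\le1$. For every $\eta\ge0$, the function $\psi(x)=\psi_0(x)+\eta\sqrt x$ satisfies
\begin{equation}\label{eq:psi}
x^2\psi'(x)\le\exp(\psi(x))-1.
\end{equation}
\end{lemma}
\begin{proof}
We have $\psi_0'(x)=\nu^2/(\exp(\nu)-1)$ with $\nu=\min\{1/x,\ln2\}$. This is a smooth increasing function of $\nu\in[0,\ln2]$, and the first assertions follow.

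Let $\eta=0$. For $x\ge1/\ln2$, (\ref{eq:psi}) is an equality. For $y=x\ln2\le1$ it reads $y^2\le2^y-1$, which holds because $2^y-1-y^2$ is concave on $[0,1]$ and vanishes at both ends.

For general $\eta$, note that $\exp(\psi_0(x))\ge x$ on both ranges. Adding $\eta\sqrt x$ raises the left side of (\ref{eq:psi}) by $\eta x^{3/2}/2$, and the right side by at least $\exp(\psi_0(x))\eta\sqrt x\ge\eta x^{3/2}$.\qed
\end{proof}

\begin{theorem}\label{thm:cover}
There is an absolute constant $C_0$ such that the following holds for all $b\ge C_0$, with $\kappa_b=\kappa+C_0/\ln b$. Let $X_1,\dots,X_n\subseteq[t]$, where $n\ge(t+1)b^4\exp(t/b^{3/2})$, and let $v_0,\dots,v_b$ be independent and uniform in $[n]$. Then
$$
\Pr\big[v_0\notin\{v_1,\dots,v_b\}\mbox{ and }X_{v_0}\subseteq X_{v_1}\cup\dots\cup X_{v_b}\big]\ge\frac{\exp(-\kappa_bt/b)}{(8t+8)^{b}}.
$$
\end{theorem}

We cover $X_{v_0}$ one column at a time, and bound the cost of what remains by a soft maximum over a small family of vectors. The use of a small family is in the spirit of \cite{cd}, and we obtain it by Maurey's sampling argument \cite{pis}. The base of the induction is the usual splitting argument for cover-free families \cite{eff}.

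\begin{proof}
Put $u=\ln b$, $\tau=t+1$ and
$$
a=\frac{4u\tau}b,\quad l=\lceil\tau b^{-7/4}\rceil,\quad N=\lceil b^{1/4}\rceil,\quad b'=\lceil b/u\rceil,\quad j_0=\lceil b/u^9\rceil.
$$
Throughout, $b$ is large, and $\tO(\cdot)$ hides a factor $u^{O(1)}$ that does not depend on $t$ or on the columns.

\smallskip\noindent{\em Step 1: fixing $v_0,\dots,v_{b'}$.}
Let $\pi(S)$ be the fraction of vertices $v$ with $S\subseteq X_v$. For $S\subseteq X_{v_0}$ define
$$
H(S)=\sum_{h\ge0}\tau^{-h}\sum_{i_1,\dots,i_h\in X_{v_0}}\frac1{\pi(S\cup\{i_1,\dots,i_h\})},
$$
where repetitions among $i_1,\dots,i_h$ are allowed. The series converges, and by its definition
\begin{equation}\label{eq:H}
\pi(S)\ge\frac1{H(S)},\qquad\sum_{i\in X_{v_0}}H(S\cup\{i\})\le\tau H(S),\qquad\pi(S)\ge\frac{|S|!}{\tau^{|S|}H(\emptyset)}.
\end{equation}
A set $S$ lies in $X_{v_0}$ with probability $\pi(S)$, so $\Ex H(\emptyset)\le\sum_h(t/\tau)^h=\tau$. Let $A=X_{v_0}\setminus(X_{v_1}\cup\dots\cup X_{v_{b'}})$. Since $p(1-p)^{b'}\le1/b'$ for $p\in[0,1]$, we have $\Ex|A|\le t/b'\le a/4$. By Markov's inequality, with probability at least $1/4$,
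$$
H(\emptyset)\le4\tau,\qquad|A|\le a,\qquad v_0\notin\{v_1,\dots,v_{b'}\}.
$$
Fix such $v_0,\dots,v_{b'}$. From (\ref{eq:H}) and $(\tau/b^3)^h/h!\le\exp(\tau/b^3)$ we get
\begin{equation}\label{eq:crude}
\pi(S)\ge b^{-3|S|}\exp(-\tau/b^3)/(4\tau)\qquad(S\subseteq A).
\end{equation}
For $|S|\le l$ the right side is at least $2/n$, by the hypothesis on $n$. Hence
\begin{equation}\label{eq:other}
\tfrac1n\,|\{v\ne v_0:S\subseteq X_v\}|\ge\pi(S)/2\qquad(S\subseteq A,\ |S|\le l).
\end{equation}

\smallskip\noindent{\em Step 2: the inductive claim.}
For $S\subseteq A$ with $|S|<l$ and for $i\in A$, let $\xi_i(S)=H(S\cup\{i\})/(bH(S))$. Let $r_i(S)$ be the point of $[u^{-2},u^{30}]$ nearest to $\xi_i(S)$, and call the vector $r(S)\in{\mathbb R}^A$ a {\em profile}. Let $\cK$ be the convex hull of the profiles, and let $\cN\subseteq\cK$ be the set of averages of $N$ profiles, repetitions allowed. By (\ref{eq:H}),
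\begin{equation}\label{eq:sum}
\sum_{i\in A}\xi_i(S)\le\frac\tau b,\qquad\sum_{i\in A}r_i\le\Big(1+\frac4u\Big)\frac\tau b\quad(r\in\cK).
\end{equation}
There are at most $b^{l-1}(1+1/b)^{|A|}$ profiles, so
\begin{equation}\label{eq:net}
N\ln|\cN|=\tO(\tau b^{-5/4}).
\end{equation}

Let $\psi(x)=\psi_0(x)+u^{-2}\sqrt x$. For $W\subseteq A$, $j_0\le j\le b$ and a function $f$ on $\cN$, put
$$
F_j(W,r)=\sum_{i\in W}\psi(br_i/j),\qquad\sm(f)=N\ln\sum_{r\in\cN}\exp(f(r)/N).
$$
All arguments of $\psi$ lie in $[u^{-2},u^{39}]$. On this interval $\psi$, $\psi'$, their reciprocals and the Lipschitz constant of $\psi'$ are $\tO(1)$, and $\psi$ is strongly concave with modulus $u^{-O(1)}$.

Let $P_j(W)$ be the probability that $j$ independent uniform vertices all differ from $v_0$ and their columns cover $W$. With $\Delta=\ln(8\tau)+\tau/(ub^2)$, we claim that
\begin{equation}\label{eq:claim}
-\ln P_j(W)\le\sm(F_j(W,\cdot))+j\Delta\qquad(W\subseteq A,\ j_0\le j\le b).
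\end{equation}
This implies the theorem. Indeed, the probability to be bounded is at least $P_{b-b'}(A)/4$. Moreover (\ref{eq:sum}), (\ref{eq:net}) and $\psi(x)\le\kappa x+u^{-2}(1+x)$ give $\sm(F_{b-b'}(A,\cdot))\le(\kappa+O(1/u))\tau/b$. The unused factor $(8\tau)^{b'}$ absorbs the factor $4$ and the difference between $\tau$ and $t$.

For $j=j_0$, split $W$ into $j_0$ possibly empty parts of size at most $l$, and require the $h$-th vertex to cover the $h$-th part. By (\ref{eq:crude}) and (\ref{eq:other}), $-\ln P_{j_0}(W)\le3u|W|+j_0\Delta$. Since $\psi(br_i/j_0)\ge u^{-2}\sqrt{u^7/2}\ge3u$, the claim holds for $j_0$.

\smallskip\noindent{\em Step 3: adding one vertex.}
Assume (\ref{eq:claim}) for some $j<b$ and all subsets of $A$. Fix $W$, write $F_j(r)=F_j(W,r)$, and put $z_i(r)=\exp(\psi(br_i/j))-1$. For every vertex $v$,
\begin{align*}
\exp(-F_j(W\setminus X_v,r))&=\exp(-F_j(r))\prod_{i\in W\cap X_v}(1+z_i(r))\\
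&\ge\exp(-F_j(r))\sum_{S\subseteq W\cap X_v,\ |S|\le l}\ \prod_{i\in S}z_i(r).
\end{align*}
We have $P_{j+1}(W)=\frac1n\sum_{v\ne v_0}P_j(W\setminus X_v)$. The induction hypothesis, (F2), (\ref{eq:other}) and (\ref{eq:H}) therefore give
$$
P_{j+1}(W)\ge\exp(-j\Delta)\sum_{S\subseteq W,\ |S|\le l}\frac1{2H(S)}\exp\Big(-\sm\Big(F_j-\sum_{i\in S}\ln z_i\Big)\Big).
$$
By (F1), every random set $S\subseteq W$ of size at most $l$ satisfies
\begin{equation}\label{eq:gibbs}
-\ln P_{j+1}(W)\le j\Delta+\Ex\ln(2H(S))-\Ent(S)+\Ex\sm\Big(F_j-\sum_{i\in S}\ln z_i\Big).
\end{equation}

We choose $S$ as follows. Let $r^*$ maximize $F_j$ on $\cK$. For $i\in W$ put
$$
x_i=br_i^*/j,\qquad\sigma_i=x_i\psi'(x_i)/j,
$$
and write $\sigma(W')=\sum_{i\in W'}\sigma_i$. By Lemma \ref{lem:psi}, $\sigma_i\le u^{27}/b$, so $\sigma(W)=\tO(\tau/b^2)$ and $\sigma(W)\le l$. Make $l$ independent draws, each giving $i\in W$ with probability $\sigma_i/l$ and giving nothing otherwise. Let $S_h$ be the set of elements seen in the first $h$ draws, and let $S=S_l$. Then $\sigma_i-\sigma_i^2\le\Pr[i\in S]\le\sigma_i$.

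We now estimate the last three terms of (\ref{eq:gibbs}). Unmarked sums over $i$ range over $W$.

First, let $\bar r=\frac1l\sum_{h<l}\Ex\,r(S_h)\in\cK$. We use $\ln\xi_i\le\ln r_i+u^{-30}\xi_i$, Jensen's inequality and (\ref{eq:sum}) to obtain
\begin{align*}
\Ex\ln H(S)&=\ln H(\emptyset)+\frac1l\sum_{h=0}^{l-1}\sum_i\sigma_i\,\Ex\ln(b\xi_i(S_h))\\
&\le\ln(4\tau)+\sum_i\sigma_i\ln(b\bar r_i)+\frac\tau{u^3b^2}.
\end{align*}

Second, if $S=S'$ then each element of $S'$ occurs in some draw, and all other draws avoid $W\setminus S'$. So $\Pr[S=S']\le(1-\sigma(W\setminus S')/l)^{l-|S'|}\prod_{i\in S'}\sigma_i$. The logarithm of this bound is at most $\sum_{i\in S'}(\ln\sigma_i+\sigma_i)-\sigma(W)+\sigma(W)|S'|/l$. Taking expectations,
$$
-\Ent(S)\le\sum_i\sigma_i(\ln\sigma_i-1)+\tO(\tau b^{-9/4}).
$$

Third, replace $\sum_{i\in S}\ln z_i$ by the sum over all draws, with multiplicity. Each repeated draw changes it by $\tO(1)$, uniformly in $r$, and the expected number of repeated draws is at most $\sum_i\sigma_i^2=\tO(\tau/b^3)$. After this replacement, Jensen's inequality bounds the last term of (\ref{eq:gibbs}) by
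$$
N\ln\sum_{r\in\cN}\exp(F_j(r)/N)\Big(1+\frac1l\sum_i\sigma_i\big(z_i(r)^{-1/N}-1\big)\Big)^l.
$$
Since $z_i^{-1/N}-1=-(\ln z_i)/N+\tO(N^{-2})$, this is at most $\sm(F_j-\sum_i\sigma_i\ln z_i)+\tO(\tau b^{-9/4})$.

Putting the three estimates together,
\begin{equation}\label{eq:step}
-\ln P_{j+1}(W)\le j\Delta+\ln(8\tau)+\frac{2\tau}{u^3b^2}+\sm(F_j+G),
\end{equation}
where
$$
G(r)=\sum_i\sigma_i\Big(\ln\frac{\sigma_ib\bar r_i}{z_i(r)}-1\Big).
$$

\smallskip\noindent{\em Step 4: comparing $F_j+G$ with $F_{j+1}$.}
Let $\Gamma=F_j+G-F_{j+1}$ and $\bar x_i=b\bar r_i/j$. By (\ref{eq:psi}), $\sigma_ib\bar r_i/z_i(r^*)\le\bar x_i/x_i$. Using $\ln y\le y-1$,
$$
G(r^*)\le\sum_i\sigma_i\Big(\frac{\bar x_i}{x_i}-2\Big)=\frac1j\nabla F_j(r^*)\cdot(\bar r-r^*)-\sigma(W)\le-\sigma(W).
$$
The last inequality holds because $r^*$ maximizes $F_j$ on the convex set $\cK$, which contains $\bar r$. Taylor's formula gives $F_j(r^*)-F_{j+1}(r^*)=\sigma(W)+\tO(\tau/b^3)$. The partial derivatives of $\Gamma$ are $\tO(1/b)$, so
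\begin{equation}\label{eq:Gamma}
\Gamma(r)\le\tO(\tau/b^3)+\tO(1/b)\sum_i|r_i-r_i^*|\qquad(r\in\cK).
\end{equation}

Let $q$ be the distribution on $\cN$ that attains the maximum in (F1) for $(F_j+G)/N$. Then
\begin{align*}
\sm(F_j+G)&\le\sm(F_{j+1})+\Ex_q\Gamma,\\
\Ex_qF_j&\ge\max_{\cN}F_j-2\max_{\cN}|G|-N\ln|\cN|.
\end{align*}
The point $r^*$ is the mean of a distribution on profiles. The average of $N$ independent samples from that distribution has expected $\ell_1$ distance at most $au^{30}/\sqrt N$ from $r^*$. Hence $\max_\cN F_j\ge F_j(r^*)-\tO(\tau b^{-9/8})$. With $|G|=\tO(\tau/b^2)$ and (\ref{eq:net}), this gives $F_j(r^*)-\Ex_qF_j=\tO(\tau b^{-9/8})$.

By strong concavity and the optimality of $r^*$, it follows that $\Ex_q\sum_i(r_i-r_i^*)^2=\tO(\tau b^{-9/8})$. Since $|W|\le a$, the Cauchy--Schwarz inequality gives $\Ex_q\sum_i|r_i-r^*_i|=\tO(\tau b^{-17/16})$. So (\ref{eq:Gamma}) yields
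$$
\sm(F_j+G)\le\sm(F_{j+1})+\tO(\tau b^{-33/16}).
$$
Substituting in (\ref{eq:step}) proves (\ref{eq:claim}) for $j+1$.\qed
\end{proof}

If $v_0$ may coincide with another $v_j$, the tensor power trick removes both the condition on $n$ and the polynomial factor.

\begin{corollary}\label{cor:cover}
Let $b\ge C_0$. For all $n$, $t$ and $X_1,\dots,X_n\subseteq[t]$, independent uniform $v_0,\dots,v_b\in[n]$ satisfy
$$\Pr[X_{v_0}\subseteq X_{v_1}\cup\dots\cup X_{v_b}]\ge\exp(-\kappa_bt/b).$$
\end{corollary}
\begin{proof}
Call this probability $p$. Take $g$ disjoint copies of $[t]$, and give the vertex $(w_1,\dots,w_g)\in[n]^g$ the column that equals $X_{w_h}$ in the $h$-th copy. The covering probability becomes $p^g$. Duplicate all vertices equally often, until Theorem \ref{thm:cover} applies. Then $p^g\ge(8gt+8)^{-b}\exp(-\kappa_bgt/b)$. Take $g$-th roots and let $g\to\infty$.\qed
\end{proof}

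By continuity the corollary holds for every distribution on the subsets of $[t]$. The constant $\kappa$ cannot be lowered: for uniform singletons and $t=\lceil b/\ln2\rceil$, the probability tends to $1/2=\exp(-\kappa/\ln2)$.

\section{Lower bound on the number of tests of $s$-stage algorithms}
Our hyperedges are unions of $s$ blocks of geometrically decreasing sizes. In stage $i$ the adversary commits to the $i$-th block, and confines all later blocks to vertices whose columns that block covers.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is a constant $C$ such that, if $s\ge2$, $d^{1/s}\ge C$ and $d^{1/s}\ln m\ge Cd\ln d$, then
$$T_s(d,m)\ge(1-\eps)\,d^{1/s}\ln m/\kappa.$$
\end{theorem}
\begin{proof}
In this proof $o(\cdot)$ refers to $C\to\infty$ with $\eps$ fixed, uniformly in $s,d,m$. Put $L=\ln m$ and
$$
p=\lfloor(1-\eps/4)d^{1/s}\rfloor,\quad T=\lfloor(1-\eps/4)pL/\kappa\rfloor,\quad b_s=\max\{p,s^4\},\quad b_i=p^{s-i}b_s.
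$$
It suffices to show that $T_s(d,m)>T$. Summing a geometric series gives
\begin{equation}\label{eq:b}
1+\sum_{j=i+1}^sb_j\le\frac{b_i}{p-1}\qquad(0\le i<s).
\end{equation}
For $i=0$ the right side is at most $d(1-\eps/4)^s\max\{p,s^4\}/(p-1)$. This is at most $d$ for large $C$, since $(1-\eps/4)^ss^4$ is bounded. Define
\begin{align*}
n&=\big\lceil2^sd^4(T+1)\exp\big(T/(pb_s)+T/b_s^{3/2}\big)\big\rceil,\qquad M=2n(T+1),\\
R&=(\kappa_pT+d)/(p-2)+s+2b_s\ln(8T+8).
\end{align*}

\noindent{\em Good tuples.} Consider a nonempty set $U\subseteq[n]$ and a stage with $t\le T$ tests. For $i<s$, let $\delta=\frac12\exp(-\kappa_pt/b_i)$. Call $B\in U^{b_i}$ {\em $i$-good} if at least $\delta|U|$ vertices $v\in U$ satisfy $X_v\subseteq X(B)$. By Corollary \ref{cor:cover}, the average fraction of such vertices is at least $2\delta$. So at least a fraction $\delta$ of $U^{b_i}$ is $i$-good.

Call $(v_0,\dots,v_{b_s})\in U^{b_s+1}$ {\em $s$-good} if it satisfies the event in Theorem \ref{thm:cover}. The {\em density} of a set of $h$-tuples is its size divided by $n^h$.

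\smallskip\noindent{\em The hypergraph.} For each $i$, fewer than $\exp(M)$ sets of $i$-good tuples arise as $U$ and the tests vary. For an integer $x\ge0$, a list of $\lceil M\exp(x)\rceil$ independent uniform tuples misses a given set of density at least $\exp(-x)$ with probability at most $\exp(-M)$. Hence some list $\cH_{i,x}$ of this length meets every such set of $i$-good tuples that has density at least $\exp(-x)$.

Take all choices of integers $x_1,\dots,x_s\ge0$ with sum at most $R$, and of tuples $B_i\in\cH_{i,x_i}$. Writing $B_s=(v_0,\dots,v_{b_s})$, put into $E$ the sets
\begin{equation}\label{eq:pair}
e=B_1\cup\dots\cup B_{s-1}\cup\{v_1,\dots,v_{b_s}\}\qquad\mbox{and}\qquad e\cup\{v_0\}.
\end{equation}
They have size at most $d$, and $\ln|E|\le\ln2+R+s\ln(2M(R+1))$.

We have $s\le\ln d$, $b_s\le\sqrt d+\ln^4d$ and $L\ge C\sqrt d\ln d$. Therefore $\ln(dT)=O(\ln L)$ and $s^2+b_s\ln L=o(L)$. Also $d/p=o(L)$, so $R\le(1-\eps/4+o(1))L$. Since $s\le b_s^{1/4}$ and $b_s\ge p$,
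$$
s\big(T/(pb_s)+T/b_s^{3/2}\big)\le2T/p^{5/4}=o(L).
$$
Thus $s\ln(2M(R+1))=o(L)$, and $|E|\le m$ for large $C$.

\smallskip\noindent{\em The adversary.} Suppose that an $s$-stage algorithm for $E$ uses at most $T$ tests. We may assume that it respects this bound on every sequence of responses. Let $t_i$ be the number of tests it makes in stage $i$, and let $\delta_i=\frac12\exp(-\kappa_pt_i/b_i)$.

The adversary maintains sets $[n]=U_0\supseteq U_1\supseteq\cdots$ with $|U_i|\ge\delta_1\cdots\delta_in$. In stage $i<s$, the $i$-good tuples for $U_{i-1}$ and the current tests have density at least
$$
\theta_i=\delta_i(\delta_1\cdots\delta_{i-1})^{b_i}.
$$
The adversary picks one of them, $B_i$, from $\cH_{i,x_i}$, where $x_i=\lceil\ln(1/\theta_i)\rceil$. It responds $X(B_1\cup\dots\cup B_i)$ and sets $U_i=\{v\in U_{i-1}:X_v\subseteq X(B_i)\}$.

In stage $s$, let $U=U_{s-1}\setminus(B_1\cup\dots\cup B_{s-1})$. Since $\kappa_p\le1$, the choice of $n$ gives $|U_{s-1}|\ge2d^4(T+1)\exp(T/b_s^{3/2})$. Hence $|U|\ge|U_{s-1}|/2$, and Theorem \ref{thm:cover} applies to $U$. The $s$-good tuples for $U$ thus have density at least
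$$
\theta_s=(8T+8)^{-b_s}\exp(-\kappa_pt_s/b_s)\,(\delta_1\cdots\delta_{s-1}/2)^{b_s+1}.
$$
The adversary picks one of them, $B_s$, from $\cH_{s,x_s}$, where $x_s=\lceil\ln(1/\theta_s)\rceil$.

For $i<s$, the exponent of $\delta_i$ in $\theta_1\cdots\theta_s$ is $2+\sum_{j>i}b_j$. By (\ref{eq:b}) and $b_i\ge p^2$, this is at most $b_i/(p-2)$. Consequently
$$
\sum_{i=1}^sx_i\le s+\sum_{i<s}\frac{\kappa_pt_i+b_i\ln2}{p-2}+\frac{\kappa_pt_s}{b_s}+2b_s\ln(8T+8)\le R.
$$
So both sets in (\ref{eq:pair}) belong to $E$. They are distinct, because $v_0\in U$ and $B_s$ is $s$-good. Both produce the adversary's response in each stage $i<s$, because their vertices outside $B_1\cup\dots\cup B_i$ lie in $U_i$. They also produce equal responses in stage $s$, because $B_s$ is $s$-good. The algorithm cannot tell them apart, a contradiction.\qed
\end{proof}

\section{Non-adaptive algorithms for light families}\label{sec:light}
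Our algorithms fix a number $K>0$ and maintain a set $Z$ of vertices that have been {\em set aside}. A vertex set aside after a stage is tested individually in the next stage, and is put in no other test from then on. It then remains to identify $e^*\setminus Z$ in the {\em residual family} $\cE$, which consists of the sets $e\setminus Z$ for the hyperedges $e$ not yet discarded.

\begin{definition}
A nonempty family $\cE$ of sets of size at most $d$ is {\em $(P,D)$-light}, for $D>0$, if $\sum_{e\in\cE}\exp(K|e|/D)\le\exp(P)$. The {\em potential} of the pair $(P,D)$ is $P+K\ln D$.
\end{definition}

Initially $\cE=E$ is $(\ln m+K,d)$-light. If $D>d$, a $(P,D)$-light family is also $(P+K(1-d/D),d)$-light. This replacement raises $P$ by at most $K$, and does not raise the potential, since $1-d/D\le\ln(D/d)$. We make it whenever possible, so that $D\le d$ at the start of every stage.

From now on $k\ge2$ is an integer and $\gamma=1-1/k$. The next lemma turns estimates for a random stage into one fixed stage that works for every response.

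\begin{lemma}\label{lem:core}
Let $\cE$ be $(P,D)$-light, and let the columns $X_v\subseteq[t]$ be random. Suppose that real functions $\alpha,\beta$ satisfy, for all $e\in\cE$, all $y\subseteq[t]$ and all vertex sets $c$,
\begin{itemize}
\item[(i)] $\Ex\exp\alpha(e,X(e))\le1$;
\item[(ii)] $\Pr[X(e)=y\mid(X_v)_{v\in c}]\le\exp(-\beta(e,c,y))$.
\end{itemize}
Then the columns can be fixed so that, for every response $y$, some set $c$ of at most $kd$ vertices satisfies
$$
\sum_{e\in\cE:\,X(e)=y}\exp\Big(\frac{K|e|}D+\frac{\alpha(e,y)}k+\gamma\beta(e,c,y)\Big)\le\exp(P).
$$
\end{lemma}
\begin{proof}
Let $\mu(e)=\exp(K|e|/D-P)$, so that $\sum_e\mu(e)\le1$. For $e_1,\dots,e_k\in\cE$ write $y_1=X(e_1)$ and $c_i=e_1\cup\dots\cup e_i$. Consider
$$
Y=\sum_{e_1,\dots,e_k}\mu(e_1)\exp(\alpha(e_1,y_1))\prod_{i=2}^k\mu(e_i)\exp(\beta(e_i,c_{i-1},y_1))\,{\bf1}[X(e_i)=y_1].
$$
The columns of $c_{i-1}$ determine $y_1$ and the factors belonging to $e_1,\dots,e_{i-1}$. Given these columns, the factor of $e_i$ has mean at most $\mu(e_i)$, by (ii). Applying this for $i=k,\dots,2$, and then (i), gives $\Ex Y\le1$. Fix columns with $Y\le1$.

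Given $y$, let sums range over the $e\in\cE$ with $X(e)=y$. Put $A=\sum\mu(e)\exp\alpha(e,y)$. Choose $c$ with $|c|\le kd$ to minimize $B=\sum\mu(e)\exp\beta(e,c,y)$. Keeping the terms of $Y$ with $y_1=y$, and summing over $e_k,\dots,e_1$ in this order, gives $AB^{k-1}\le Y\le1$. By H\"older's inequality, $\sum\mu(e)\exp(\alpha/k+\gamma\beta)\le A^{1/k}B^\gamma\le1$.\qed
\end{proof}

We apply Lemma \ref{lem:core} to the {\em $(t,w)$-design}, in which every vertex of $\bigcup\cE$ independently chooses $w$ of the $t$ tests, uniformly and with replacement. After the response $y$, we discard the sets with $X(e)\ne y$ and set aside $c$.

\begin{lemma}\label{lem:stage}
For each $k$ there is a $\rho_0\ge1$ such that the following holds for $\rho\ge\rho_0$ and $K\ge1$. If the residual family is $(P,D)$-light with $D\le d$, then one stage of at most $(1+O(1/k))\rho K/\kappa+3d+2$ tests lowers the potential by $K(1+\ln\rho)$. It raises $P$ by at most $K$ and sets aside at most $kd$ vertices.
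\end{lemma}
\begin{proof}
Let $\lambda=\rho\exp(2/k)/\gamma$, and use the $(t,w)$-design with
$$
w=\Big\lceil\frac{\lambda K}{D\ln2}\Big\rceil,\qquad t=\Big\lceil\frac{wD}{\gamma\ln2}\Big\rceil+1.
$$
Then $2\lambda K\le t\le\lambda K/(\gamma\kappa)+3d+2$. Put
$$
x^*=1+\ln(k\lambda),\qquad x(y)=\min\Big\{\log\frac t{t-|y|},\,x^*\Big\},\qquad x_e=\frac{\gamma|e|}D,
$$
with $x([t])=x^*$. Define $\alpha(e,y)=kK(x(y)-x_e)-2K$ and
$$
\beta(e,c,y)=\begin{cases}\lambda\exp(1-x(y))\,K|e\setminus c|/D&\mbox{if }x(y)<x^*,\\0&\mbox{otherwise.}\end{cases}
$$

Condition (i) is clear when $x_e\ge x^*$, so let $x_e<x^*$. A test is negative with probability $(1-1/t)^{w|e|}\ge\exp(-w|e|/(t-1))\ge2^{-x_e}$. The expected number of negative tests is therefore at least $t2^{-x_e}\ge K\lambda(k\lambda)^{-\ln2}$. If $x(X(e))>x_e+1/k$, their number is below $2^{-1/k}$ times its expectation. By (F3), this has probability at most
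$$
\exp\big(-(1-2^{-1/k})^2K\lambda(k\lambda)^{-\ln2}/2\big)\le\exp(-kKx^*).
$$
The last inequality holds for large $\rho_0$, because $\ln2<1$. Hence $\Ex\exp\alpha(e,X(e))\le\exp(-K)+\exp(-2K)<1$.

For (ii), let $x=x(y)<x^*$. All choices made by the vertices of $e\setminus c$ must fall in $y$, which has probability $(1-2^{-x})^{w|e\setminus c|}$. This settles the case $x=0$. For $x>0$, the function $-\ln(1-2^{-x})=\sum_{j\ge1}2^{-jx}/j$ is log-convex. At $x=1$ it has value $\ln2$ and logarithmic derivative $-1$, so it is at least $\exp(1-x)\ln2$. As $w\ln2\ge\lambda K/D$, (ii) follows.

Now let $y$ be the response, $x=x(y)$, and $D'=D\exp(x-1)/(\gamma\lambda)$. The exponent in Lemma \ref{lem:core} equals
$$
Kx-\frac{2K}k+\frac{K|e|}{kD}+\gamma\beta(e,c,y)\ \ge\ Kx-\frac{2K}k+\frac{K|e\setminus c|}{D'}.
$$
For $x<x^*$ the inequality follows from the definition of $\beta$, and for $x=x^*$ from $D'\ge kD$. So the new residual family is $(P-Kx+2K/k,\,D')$-light. The potential has fallen by $K(1+\ln(\gamma\lambda)-2/k)=K(1+\ln\rho)$.\qed
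\end{proof}

In the last stage nothing can be set aside, so we need tests that separate the whole residual family.

\begin{lemma}\label{lem:last}
Let $\cE$ be $(P,D)$-light and let $Q=P+\ln(8d)$. There is a stage with at most
$$(1+O(1/k))\frac{Q^2D}{4\kappa K}+O(k^2Q)$$
tests in which all members of $\cE$ have distinct responses.
\end{lemma}
\begin{proof}
Put $\zeta=2\ln(2k/(k+1))$ and
$$
w=\lceil(P+\ln(2d))/\zeta\rceil\le Q/\zeta,\qquad q=\max\{k^2,\lceil wD/K\rceil+1\}.
$$
Take $w$ independent uniformly random maps from the vertices of $\bigcup\cE$ to $[q]$, and test all their fibres. This makes $wq\le w^2D/K+k^2w$ tests, which is within the stated bound.

Let $g_j=1-(1-1/q)^j$. Consider one map $h$ and distinct $e,e'\in\cE$ with $|e'|\le|e|$. If $e$ is $e'$ with one vertex added, then $\Pr[h(e)=h(e')]\le g_{|e|}$. Each $e$ is the larger member of at most $d$ such pairs.

Otherwise either $e\setminus e'$ contains two vertices $v,v'$, or $e\setminus e'=\{v\}$ and $e'\setminus e=\{v'\}$. In both cases $h(e)=h(e')$ implies that $h(v)=h(v')$, or that these are two distinct values in $h(e'\setminus\{v,v'\})$. Two given values are both taken by $j$ vertices with probability $1-2(1-1/q)^j+(1-2/q)^j\le g_j^2$. Hence
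$$
\Pr[h(e)=h(e')]\le g_{|e'|}^2+1/q\le(g_{|e|}+1/k)(g_{|e'|}+1/k).
$$
The expected number of pairs with equal responses is therefore at most $dJ+J^2$, where $J=\sum_{e\in\cE}(g_{|e|}+1/k)^w$.

Let $\theta=(1-1/q)^{|e|}\ge\exp(-K|e|/(wD))$. The inequality of the arithmetic and geometric means gives $g_{|e|}+1/k=1+1/k-\theta\le\exp(-\zeta)/\theta$. So $J\le\exp(P-\zeta w)\le1/(2d)$, and $dJ+J^2<1$.\qed
\end{proof}

\section{$s$-stage group testing algorithms for general hypergraphs}
Our first algorithm matches Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:few}
For every $\eps>0$ there is a constant $C$ such that, for all $s\ge2$ and all $d,m$,
$$T_s(d,m)\le(1+\eps)\,d^{1/s}\ln m/\kappa+C(\ln m+sd).$$
\end{theorem}
\begin{proof}
Let $K=1+\ln(8dm)/s$ and $\rho=\max\{d^{1/s},\rho_0\}$. Run $s-1$ stages of Lemma \ref{lem:stage}, and then the stage of Lemma \ref{lem:last}. Together with the individual tests, these identify $e^*$.

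Let the residual family be $(P,D)$-light before the last stage, and let $Q=P+\ln(8d)$. Initially $Q\le(s+1)K$ and $D=d\le\rho^s$. Each stage raises $P$ by at most $2K$, including the replacement that restores $D\le d$. Hence $Q\le4sK$, and
$$
Q+K\ln D\le(s+1)K+sK\ln\rho-(s-1)K(1+\ln\rho)=2K+K\ln\rho.
$$
Writing $x=Q/K$, we get $Q^2D/K\le\rho Kx^2\exp(2-x)\le4\rho K$. So the last stage uses at most $(1+O(1/k))\rho K/\kappa+O(k^2sK)$ tests, apart from individual ones.

There are at most $skd$ individual tests. The total is therefore at most
$$
(1+O(1/k))\,\rho sK/\kappa+O(k^2sK+skd).
$$
Now $sK=\ln m+s+\ln(8d)$ and $d^{1/s}(s+\ln(8d))=O(sd)$. Choosing $k$ large in terms of $\eps$ completes the proof.\qed
\end{proof}

When $s$ is large compared with $\log d$, another choice of $\beta$ in Lemma \ref{lem:core} extracts almost one bit from every test.

\begin{theorem}\label{thm:many}
For every $\eps>0$ there is a constant $C$ such that, for all $d\ge2$, $s\ge1+3\ln d$ and all $m$,
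$$T_s(d,m)\le(1+\eps)\Big(1+\frac{3\ln d}{s-1}\Big)\log m+Csd.$$
\end{theorem}
\begin{proof}
Let $t\ge2d$ be an integer to be chosen, and let $K=2\gamma\kappa t$. We show that a stage of $t$ tests either identifies the residual set or lowers the potential by at least
\begin{equation}\label{eq:drop}
\gamma t\ln2-\ln(2t+1)-3d.
\end{equation}
Let $\cE$ be $(P,D)$-light with $D\le d$, and put $w=\lfloor t\ln2/D\rfloor\ge1$. Increase $D$ to $t\ln2/w$. This preserves lightness, raises the potential by at most $K/w\le3d$, and makes $K/D=\gamma w\ln4$.

Use the $(t,w)$-design with $\alpha=0$. The response $y=\emptyset$ identifies the residual set as empty, and for it we take $\beta=0$. For $y\ne\emptyset$ put $x=\ln(t/(2|y|))\ge-\ln2$ and
$$
\beta(e,c,y)=xw|e\setminus c|+(|y|-w|e\cap c|)\ln4-\ln(2t+1).
$$

To check (ii), we may assume that $X(e\cap c)\subseteq y$. The $h=w|e\setminus c|$ remaining choices must lie in $y$ and include all the $j\ge|y|-w|e\cap c|$ tests of $y\setminus X(e\cap c)$. Adjoin $|y|$ dummy tests to $y$, and classify the $(2|y|)^h$ sequences over this enlarged set by the set of values they take outside $X(e\cap c)$. All $j$-element sets of values occur equally often. So the probability in (ii) is at most $(2|y|/t)^h/\binom{|y|+j}j$. The sequence $\ln\binom{|y|+j}j$ is concave in $j$ and vanishes at $j=0$. Hence, for $j\le|y|$,
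$$
\ln\binom{|y|+j}j\ge\frac j{|y|}\ln\binom{2|y|}{|y|}\ge j\ln4-\ln(2t+1),
$$
which proves (ii).

In the exponent of Lemma \ref{lem:core}, the terms containing $|e\cap c|$ cancel. The new residual family is thus $(P',D')$-light with
$$
P'=P-\gamma t\exp(-x)\ln2+\ln(2t+1),\qquad D'=\frac D{1+x/\ln4}.
$$
The potential falls by $f(x)\gamma t\ln2-\ln(2t+1)$, where
$$f(x)=\exp(-x)+\ln4\cdot\ln(1+x/\ln4).$$
The derivative $f'(x)$ has the sign of $\exp(x)-1-x/\ln4$, a convex function that vanishes at $-\ln2$ and at $0$. So $f(x)\ge f(0)=1$ for $x\ge-\ln2$. This proves (\ref{eq:drop}).

The potential starts at $\ln m+K+K\ln d$. Once it is below $K$, we have $P<K(1-\ln D)\le K/D$, so the residual family contains only the empty set. Let $z=\ln4\cdot\ln d/(s-1)\le1/2$. By (\ref{eq:drop}), this happens within $s-1$ stages provided that
$$
(1-z)\gamma t\ln2-\ln(2t+1)-3d>\frac{\ln m}{s-1}.
$$
Since $\ln(2t+1)\le t/k+\ln(2k)$, for large $k$ we can take
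$$
t=(1+O(1/k))\frac{\log m}{(s-1)(1-z)}+O(d+\ln k).
$$
Stage $s$ only tests the last vertices set aside. The total is at most $(s-1)(t+kd)$, and $1/(1-z)\le1+3\ln d/(s-1)$. Choose $k$ large in terms of $\eps$.\qed
\end{proof}

Combining the three bounds gives our main result.

\begin{theorem}\label{thm:main}
Let $d\to\infty$, and let $s\ge2$ and $m$ depend on $d$ in such a way that $d^{1/s}\ln m/(d\ln d)\to\infty$.
\begin{itemize}
\item[(a)] If $s=o(\log d)$, then $T_s(d,m)=(1+o(1))\,d^{1/s}\ln m/(\ln2)^2$.
\item[(b)] If $s=\omega(\log d)$, then $T_s(d,m)=(1+o(1))\log m$.
\end{itemize}
\end{theorem}
\begin{proof}
In case (a), $d^{1/s}\to\infty$ and $\ln m+sd=o(d^{1/s}\ln m)$. Apply Theorems \ref{thm:lower} and \ref{thm:few}.

In case (b), $d^{1/s}\to1$, so $\ln m=\omega(d\ln d)$. Choose $s'\le s$ with $s'=\omega(\ln d)$ and $s'd=o(\ln m)$, and apply Theorem \ref{thm:many} with $s'$ stages. The matching lower bound is $T_s(d,m)\ge\log m$.\qed
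\end{proof}

Taking $s=2$ and $s=3$ gives the exact forms of the bounds $O(\sqrt d\log m+d)$ and $O(d^{1/3}\log m+d)$ of \cite{db}.

\begin{corollary}
Let $d\to\infty$. If $\log m=\omega(\sqrt d\log d)$, then $T_2(d,m)=(1/\ln2+o(1))\sqrt d\log m$. If $\log m=\omega(d^{2/3}\log d)$, then $T_3(d,m)=(1/\ln2+o(1))\,d^{1/3}\log m$.
\end{corollary}

We close with the limits of these results. For $s=\Theta(\log d)$ and $\log m=\Omega(d\log d)$, Theorem \ref{thm:few} gives $T_s(d,m)=\Theta(\log m)$, but we do not determine the constant. The hypergraphs of Theorem \ref{thm:lower} contain nested hyperedges, so the constant for uniform hypergraphs may be smaller. Finally, our tests are obtained by the probabilistic method, and we make no claim about the time needed to construct them.

\end{document}
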